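\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pol}{\operatorname{pol}}
\newcommand{\MI}{\mathsf{I}}
\numberwithin{equation}{section}
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]

\begin{document}

\title{A Note on the Largest Number of Factors for Sparse Covariance Estimation with Random Loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how many latent factors can be present when a sparse idiosyncratic covariance matrix is estimated. There are $n$ observations, $p$ variables, $p-d$ factors, and at most $m\ge2$ nonzero off-diagonal entries per row. For Gaussian data and a class of rotation-invariant random loadings, the minimax entrywise error, as long as it is below $1/m$, is
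$$
\frac pd\sqrt{\frac{\log p}{n}}\;\Big(\frac pm\Big)^{\frac{pm}{d^2-p(m+2)}},
$$
up to constants and an arbitrarily small relative change in the exponent. We assume that $p\ll n\le p^{O(1)}$, that $m$ is polynomially smaller than $\sqrt d$, that $d^2$ exceeds $p(m+2)$ by a fixed proportion, and that the factors are strong enough. When $d^2\gtrsim pm\log p$, the usual pervasiveness suffices, and the minimax rate in operator norm is $\min\{1,(p/d)m\sqrt{\log p/n}\}$. For fixed $m$ and $n=p^\beta$, the largest number of factors that permits consistency is $p-(1+o(1))\sqrt{\rho^*p}$, where $\rho^*=m+2+2m/(\beta-1)$. Here pervasiveness suffices when $1<\beta<3/2$. The upper bounds use an exhaustive search.
\end{abstract}

\section{Introduction}

A few latent factors do little harm to the estimation of a sparse covariance matrix. This note asks how many it takes before they do. The model is
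$$
y_i=\Lambda f_i+u_i,\qquad i\le n,
$$
where $\Lambda$ is a $p\times K$ loading matrix, $f_i\sim N(0,I_K)$ and $u_i\sim N(0,\Sigma)$, all independent. In matrix form, $Y=\Lambda F'+U$. We observe $Y$ and wish to estimate $\Sigma$. It belongs to the class $\Theta_m$ of symmetric matrices with eigenvalues in $[1/2,2]$ and at most $m\ge2$ nonzero off-diagonal entries in each row. The positions of these entries are unknown.

\cite{POET} threshold the sample covariance of the principal components (PC) residuals. \cite{Liao} gives a plug-in threshold of order $\sqrt{\log p/n}$, chosen to just dominate the entrywise error, and states that it yields the minimax rate $m\sqrt{\log p/n}$ of \cite{CZ} when $n=o(p^2\log p)$. His assumptions keep $K$ bounded. His argument rests on accurate residuals, and he remarks that $\Sigma$ cannot be estimated consistently unless the $u_i$ are approximately identified.

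We show that one can go far beyond the range where residuals are accurate, and we find where estimation does break down. Write $d=p-K$ and
\begin{equation}\label{rate}
\mu=\frac pd\sqrt{\frac{\log p}{n}},\qquad
\Psi=\Big(\frac pm\Big)^{\frac{pm}{d^2-p(m+2)}}.
\end{equation}
The loadings are random and rotation invariant (Assumption \ref{a1}). The dimensions and the factor strength are restricted as in the abstract (Assumption \ref{a2}). Then, for every $\epsilon\in(0,1)$, the minimax entrywise error lies between constant multiples of
$$
\min\{\mu\Psi^{1-\epsilon},1/m\}\qquad\text{and}\qquad \mu\Psi^{1+\epsilon}.
$$
This is the smallest threshold that can dominate the entrywise error of any estimator. Under the same assumptions there are three regimes.

First, if $K/p$ stays away from one, the rate $m\sqrt{\log p/n}$ is still attainable in operator norm. The thresholded PC estimator, by contrast, is inconsistent unless $K=o(p)$.

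Secondly, if $K/p\to1$ and $d^2\gtrsim pm\log p$, the rate is multiplied by $p/d$. Here no predictor explains a nonvanishing fraction of the variance of $u_i$, and yet $\Sigma$ is estimated consistently whenever $m\mu\to0$. The lower bound in this regime holds for \emph{every} pervasive loading matrix, even a known one.

Third, if $d^2\asymp pm$, the unknown support costs the further factor $\Psi$, which is a power of $p$. For fixed $m$ and $n=p^{\beta}$, the largest admissible number of factors is
$$
K^*=p-(1+o(1))\sqrt{\Big(m+2+\frac{2m}{\beta-1}\Big)p}.
$$
This holds for pervasive factors when $1<\beta<3/2$. For larger $\beta$ it holds if the eigenvalues of $\Lambda'\Lambda$ are polynomially larger than $p^{\beta-1/2}$.

For diagonal $\Sigma$, the parameter count $d(d+1)/2\ge p$ is the bound of \cite{Led}, and \cite{BtB} proved generic identification when the inequality is strict. These results concern the population covariance. \cite{FLM11} allow a growing number of observed factors. The literature on low rank plus sparse decompositions needs $mK\lesssim p$ for arbitrary supports \citep{HKZ}, or $K\lesssim p/\log^2p$ for random ones \citep{CLMW}; \cite{ANW} give Frobenius norm bounds with noise.

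The closest work is \cite{DSBN}. They recover a row-sparse $\Sigma$ by linear programming from $A\Sigma A'$, where $A$ is a \emph{known} random $d\times p$ matrix and $d\gtrsim\sqrt{pm}\log p$. They also prove stability in the entrywise $\ell_1$ norm, but no minimax rate. In a factor model, $A$ is a basis for the null space of $\Lambda'$ and has to be estimated. We give up computational efficiency, and obtain the statistical rate together with the constant in the boundary $d^2=p(m+2)$. I am not aware of an earlier minimax rate for $\Sigma$ with $K/p\to1$.

Several ideas are borrowed. The first lower bound adapts the prior of \cite{CZ}. The second follows the information counts for sparse regression with independent measurements \citep{WWR,RG}. The upper bound uses fresh blocks of measurements as in \cite{Gross}, and a bias correction in the spirit of \cite{ZZ}. Two obstacles are specific to our problem. The $d^2/2$ measurements are built from only $d$ random vectors, and these vectors are unobserved. Proposition \ref{small} deals with the first and Section \ref{sketch} with the second.

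We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $\nu_{\min}$ for the smallest eigenvalue. A standard Gaussian matrix has i.i.d.\ $N(0,1)$ entries. Limits are taken as $p\to\infty$, and $c,C>0$ denote constants free of $p$ and $\Sigma$. Standard Gaussian, chi-square and Wishart tail bounds are used without comment.

An error $r_p$ is \emph{unavoidable} in a norm if there is $c>0$ such that, for large $p$, every estimator based on $(Y,\Lambda)$ has error at least $cr_p$ with probability at least $c$, for some $\Sigma\in\Theta_m$. It is \emph{attainable} if for every $\alpha>0$ there are $C$ and an estimator based on $Y$ whose error is at most $Cr_p$ with probability at least $1-\alpha$, for all $\Sigma\in\Theta_m$ and large $p$. Estimators may be randomized, and may use $K$, $m$ and the quantities $\tau,\gamma$ below. When $\Lambda$ is random, $\Sigma$ is fixed first and probabilities include the draw of $\Lambda$.

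\section{Identification}

\begin{assum}\label{a1}
(i) $\Lambda=\Lambda_0+\Lambda_1$ with independent summands, where $\Lambda_1$ is standard Gaussian and $O\Lambda_0$ has the law of $\Lambda_0$ for every orthogonal $O$.\\
(ii) $\nu_{\min}(\Lambda'\Lambda)\ge\tau$ with probability tending to one, where $\tau\ge cp$.
\end{assum}

If $K\le(1-c)p$, one may take $\Lambda_0=0$. For any $K$ one may take $\Lambda_0=4\sqrt p\,V$, with $V$ uniform among matrices with orthonormal columns. The eigenvalues of $\Lambda'\Lambda/p$ then lie in $[1,49]$ with probability tending to one, which is the pervasive condition of \cite{Liao}. A larger multiple of $V$ gives stronger factors.

\begin{assum}\label{a2}
There is a constant $\gamma\in(0,1)$ such that\\
(i) $p=o(n)$ and $n\le p^{1/\gamma}$;\\
(ii) $d^2\ge(1+\gamma)p(m+2)$;\\
(iii) $m^2\le d\,p^{-\gamma}$;\\
(iv) $m^2\Psi^2p/\tau\le d\,p^{-\gamma}$.
\end{assum}

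Condition (iv) concerns the factor strength. When $\Psi=p^{o(1)}$, that is, when $d^2/(pm)\to\infty$, it follows from (iii) after decreasing $\gamma$.

Let $P$ be the projection onto the null space of $\Lambda'$. Then $Py_i=Pu_i$, while the other directions are dominated by the factors. Define
$$
M=\frac{d^2}{2},\qquad k=\frac{p(m+2)}2,\qquad H=\frac{pm}{2}\log\frac pm .
$$
To first order, $P\Sigma P$ supplies $M$ equations, $\Sigma$ has $k$ unknown values, and there are $e^H$ possible supports. Only $M-k$ equations are left to tell the supports apart, and indeed $\Psi=e^{H/(M-k)}$. Assumption \ref{a2} gives
\begin{equation}\label{count}
k\log p\le4H,\qquad M\le(1+\gamma^{-1})(M-k),\qquad \Psi\le p^{1/\gamma}.
\end{equation}
We shall also use that $\|\Sigma-\widetilde\Sigma\|\le3m\|\Sigma-\widetilde\Sigma\|_{\max}$ on $\Theta_m$, and that if $\nu_{\min}(\Lambda'\Lambda)\ge\tau$ then
\begin{equation}\label{omega}
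(\Lambda\Lambda'+\Sigma)^{-1}\preceq2(\Lambda\Lambda'+I)^{-1}\preceq2(P+I/\tau).
\end{equation}

The first proposition shows what goes wrong with residuals.

\begin{prop}\label{resid}
Fix $\Lambda$ with $\nu_{\min}(\Lambda'\Lambda)\ge cp$.\\
(i) Every function $\widehat u_i$ of $(Y,\Lambda,\Sigma)$ satisfies $E\|\widehat u_i-u_i\|^2\ge(1-Cd/p)E\|u_i\|^2$.\\
(ii) If $\Sigma=I$, the thresholded PC estimator has error at least $K/p-o_P(1)$ in both $\|\cdot\|_{\max}$ and $\|\cdot\|$, whatever the off-diagonal thresholds.
\end{prop}

\begin{proof}
The conditional mean has risk $\tr\Sigma-\tr\{\Sigma(\Lambda\Lambda'+\Sigma)^{-1}\Sigma\}$. By (\ref{omega}) the second trace is at most $Cd$, while $\tr\Sigma\ge p/2$. For (ii), the trace of the estimator is the sum of the $d$ smallest eigenvalues of $YY'/n$. This is at most $\tr(PUU')/n$, which has the law of $\chi^2_{nd}/n$.
\end{proof}

Identification comes instead from the fact that a random compression rarely annihilates a given matrix. We need the exact exponent of this probability. For a square matrix $B$, put $|B|_o=(\sum_{i>j}B_{ij}^2)^{1/2}$. If $D$ has singular values $s_1\ge s_2\ge\cdots$, put $t_l(D)=(\sum_{j>l}s_j^2)^{1/2}$.

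\begin{prop}\label{small}
For each $\eta\in(0,1)$ there are integers $r,h_0$ with the following property. If $h\ge h_0$, $G$ is $h\times p$ standard Gaussian, $D$ is a fixed symmetric matrix and $0<\kappa\le1/6$, then
$$
\Pr\big(|GDG'|_o<\kappa h\,t_{rh}(D)\big)\le(6\kappa)^{(1-\eta)h^2/2}.
$$
\end{prop}

\begin{proof}
Choose an integer $s$ with $2s/(2s+1)>1-\eta$. Put $r=4s+2$ and $q=h(h-1)/2$. We may assume $t_{rh}(D)=1$. Let $G_{[i]}$ consist of the first $i$ rows of $G$, and set
$$
V_i=G_{[i]}D^2G_{[i]}',\qquad Z=\prod_{i<h}(\det V_i)^{1/2}.
$$
Given $G_{[i]}$, the first $i$ entries in row $i+1$ of $GDG'$ form a vector $\xi\sim N(0,V_i)$. For $\theta>0$, the conditional mean of $e^{-\theta\|\xi\|^2/2}$ is $\det(I+\theta V_i)^{-1/2}\le\theta^{-i/2}(\det V_i)^{-1/2}$. Integrating out the rows from last to first gives
$$
E\big[Z\exp(-\theta|GDG'|_o^2/2)\big]\le\theta^{-q/2}.
$$
Let $\mathcal E$ be the event in the statement and take $\theta=q/(\kappa h)^2$. Then $E[Z1_{\mathcal E}]\le(2\sqrt e\,\kappa)^q$.

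Next we bound $EZ^{-2s}$. By rotation invariance we may take $D^2=\operatorname{diag}(w)$ with $w_j=s_j^2$. As a function of $w$, $EZ^{-2s}$ is symmetric and nonincreasing. It is also convex, because $\log\det$ is concave. Moreover $\sum_j\min\{w_j,1/(rh)\}\ge1$: use the first $rh$ terms if $w_{rh}\ge1/(rh)$, and the remaining terms otherwise. Hence $w$ dominates a convex combination of vectors with $rh$ entries equal to $1/(rh)$ and the rest zero. For such a vector, Gram--Schmidt gives
$$
Z^2=(rh)^{-q}\prod_{j<h}(\chi^2_{rh-j+1})^{h-j}
$$
with independent chi-square variables. For integers $0\le v<l/2$ we have $E(\chi^2_l)^{-v}\le(l-2v)^{-v}$, and here $l-2v\ge rh/2$ in every factor. So $EZ^{-2s}\le2^{sq}$. By H\"older's inequality,
$$
\Pr(\mathcal E)\le(E[Z1_{\mathcal E}])^{\frac{2s}{2s+1}}(EZ^{-2s})^{\frac1{2s+1}}\le(2\sqrt{2e}\,\kappa)^{\frac{2sq}{2s+1}},
$$
which proves the claim for large $h$.
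\end{proof}

\section{Lower Bounds}

The two factors $\mu$ and $\Psi$ in (\ref{rate}) have different sources, and we treat them separately.

\subsection{Loss of dimensions}

\begin{prop}\label{low1}
Suppose $n\ge p$ and Assumption \ref{a2}(iii) holds. Let $\Lambda$ be any nonrandom matrix with $\nu_{\min}(\Lambda'\Lambda)\ge cp$, or let it satisfy Assumption \ref{a1}. Then $\min\{m\mu,1\}$ is unavoidable in $\|\cdot\|$, and $\min\{\mu,1/m\}$ is unavoidable in $\|\cdot\|_{\max}$.
\end{prop}

\begin{proof}
The second claim follows from the first by projecting an estimator onto $\Theta_m$ in $\|\cdot\|_{\max}$.

\emph{The prior.} Since $\tr P=d$, there is a set $\mathcal V$ of $\lfloor p/2\rfloor$ indices with $P_{jj}\le2d/p$. Our prior depends on $\Lambda$ only through $\mathcal V$. Under Assumption \ref{a1} all indices qualify with probability tending to one, so $\mathcal V$ can be fixed in advance. It therefore suffices to treat nonrandom $\Lambda$.

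Let $m_0=\lfloor m/2\rfloor$ and $g=\lfloor p/(4m_0)\rfloor$. Take disjoint sets $\mathcal R,\mathcal C\subset\mathcal V$ of size $m_0g$, and split $\mathcal C$ into $m_0$ groups of size $g$. Each $j\in\mathcal R$ receives a set $S_j$ with one element from each group. The family $(S_j)$ is uniform among those that use no element more than $2m_0$ times. Let the $\omega_j$ be independent fair bits, independent of this family, and put
$$
\Sigma=I+\sum_{j\in\mathcal R}\omega_j\Delta_j(S_j),\qquad
\Delta_j(S)=a(e_j1_S'+1_Se_j'),\qquad a=c_1\min\{\mu,1/m\}.
$$
For small $c_1$, $\Sigma\in\Theta_m$.

Fix $j$ and condition on $(S_l,\omega_l)_{l\ne j}$. We show that the laws of $Y$ under $\omega_j=0$ and $\omega_j=1$ are $o(1)$ apart in total variation, uniformly in $j$ and the conditioning. At least half of each group is still available, and $S=S_j$ consists of independent uniform draws from the available parts. So $\pi_l=\Pr(l\in S)\le Cm/p$.

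\emph{Typical supports.} Let $\Omega$ be the precision matrix of $y_i$ when $\omega_j=0$, and let $Q$ be the restriction of $(p/d)\Omega$ to $\mathcal V$. By (\ref{omega}),
$$
\|Q\|_{\max}\le C_0,\qquad\|Q\|\le2p/d,\qquad\sum_vQ_{lv}^2\le\|Q\|Q_{ll}\le Cp/d .
$$
Hence $\sum_v\pi_vQ_{lv}^2\le Cm/d$ and $\sum_v\pi_v|Q_{lv}|\le Cm/\sqrt d$. Put $w=w(S)=Q1_S$. With $\theta_0=\gamma\log p/(2C_0)$,
$$
Ee^{\theta_0|w_l|}\le\exp\Big\{\sum_v\pi_v(e^{\theta_0|Q_{lv}|}-1)\Big\}\le\exp(Cp^{\gamma/2}m/\sqrt d)\le C.
$$
Thus $\max_l|w_l|\le B$ with probability $1-o(1)$, for a constant $B$ that does not depend on $c_1$. Also $Ew=Q\pi$, $\operatorname{var}(w_l)\le Cm/d$ and $\|\pi\|^2\le Cm^2/p$. Therefore $Ew_j^2\le Cm^2/d$, and
$$
E|\pi'w|\le\|Q\|\|\pi\|^2\le\frac{Cm^2}{d},\qquad
E\sum_l\pi_lw_l^2\le\frac{Cm}{p}\|Q\pi\|^2+\frac{Cm^2}d\le\frac{Cm^2}{d}.
$$
Call $S$ typical if $\max_l|w_l|\le B$ and $w_j^2+|\pi'w|+\sum_l\pi_lw_l^2\le p^{-\gamma/2}$. This has probability $1-o(1)$.

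\emph{The second moment.} Let $\ell_S$ be the likelihood ratio of $(\omega_j=1,S_j=S)$ against $\omega_j=0$. A Gaussian integral and a $2\times2$ determinant give
$$
E_0\ell_S\ell_T=\det\{I-\Omega\Delta_j(S)\Omega\Delta_j(T)\}^{-n/2}
=\{1-2(z_1+z_2)+(z_1-z_2)^2\}^{-n/2},
$$
where $z_1=(ad/p)^2Q_{jj}1_T'w(S)$ and $z_2=(ad/p)^2w_j(S)w_j(T)$. Note that $n(ad/p)^2\le c_1^2\log p$. For typical $S$ and $T$ we have $nz_2=o(1)$ and $nz_1^2\le Cm^2\log^2p/n=o(1)$. So $E_0\ell_S\ell_T\le(1+o(1))e^{\theta1_T'w(S)}$, where $\theta=n(ad/p)^2Q_{jj}\le C_0c_1^2\log p$. For typical $S$, the average over all $T$ satisfies
$$
E_Te^{\theta1_T'w}\le\exp\Big\{\sum_l\pi_l(e^{\theta w_l}-1)\Big\}
\le\exp\Big\{\theta|\pi'w|+\theta^2e^{\theta B}\sum_l\pi_lw_l^2\Big\}=1+o(1)
$$
if $c_1$ is small. The mixture over typical supports thus has chi-square divergence $o(1)$ from the null law. This proves the total variation claim.

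\emph{The loss.} Given $\widehat\Sigma$, guess $\omega_j=1$ when $(\widehat\Sigma1_{\mathcal C})_j>am_0/2$. Each guess is wrong with probability at least $1/2-o(1)$. So at least a quarter of them are wrong with probability at least $1/3-o(1)$. On that event,
$\|\widehat\Sigma-\Sigma\|\ge\|(\widehat\Sigma-\Sigma)1_{\mathcal C}\|/|\mathcal C|^{1/2}\ge am_0/4$.
\end{proof}

\subsection{Unknown support}

In this subsection only, $d$ may be any integer with $p-K\le d<p$. The quantities $\mu,\Psi,M$ and Assumption \ref{a2} refer to this $d$. The result then also covers models with more factors than the parameter count allows.

\begin{prop}\label{low2}
Suppose Assumptions \ref{a1} and \ref{a2} hold, and let $\epsilon\in(0,1)$. There is a constant $\Psi_0$ such that, if $\Psi\ge\Psi_0$, then $\min\{\mu\Psi^{1-\epsilon},1/m\}$ is unavoidable in $\|\cdot\|_{\max}$.
\end{prop}

\begin{proof}
Take $\eta$ small in terms of $\epsilon$ and $\gamma$. By (\ref{count}), a large $\Psi_0$ makes $H/M$ as large a constant as we wish. In particular $d^2\le Cpm\log p$. Together with $m^4\le d^2p^{-2\gamma}$ this gives $m^3\le Cp^{1-2\gamma}\log p$, and hence $dm=o(p)$.

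\emph{The prior.} Let $p_0=2\lfloor p/2\rfloor$, and let $\Gamma$ be a uniform $m$-regular graph on the first $p_0$ indices. For $m=o(\sqrt p)$, the number of such graphs is
$$
\frac{(p_0m)!}{(p_0m/2)!\,2^{p_0m/2}(m!)^{p_0}}\,e^{O(m^2)}
$$
\citep{MW}, whose logarithm is $(1+o(1))H$. Put $k_0=p+p_0m/2=(1-o(1))k$. For $v\in\mathbb R^{k_0}$, let $D_\Gamma(v)$ be the symmetric matrix that carries $v$ on the diagonal and the edges of $\Gamma$. Set
$$
a=\min\{\mu\Psi^{1-\epsilon},1/(5m)\},\qquad x=\max\{1,a/\mu\}\le\Psi^{1-\epsilon}.
$$
Draw the coordinates of $v$ independently, uniform on $[a,2a]$ for edges and on $[-a/2,a/2]$ for the diagonal. With $D=D_\Gamma(v)$, the matrix $\Sigma=I+D$ lies in $\Theta_m$. An entrywise error below $a/2$ would reveal $\Gamma$.

The null space of $\Lambda'$ is uniformly distributed. So we can construct, independently of $\Sigma$, a $d\times p$ standard Gaussian matrix $G$ whose row space contains it.

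\emph{Most supports are well conditioned.} Call $\Gamma$ good if the map $v\mapsto GD_\Gamma(v)G'$ has at most $\eta k_0$ singular values below $c_2d$. Here $1/c_2$ is a large fixed integer. We claim that each $\Gamma$ is good with probability $1-o(1)$, uniformly in $\Gamma$.

We may assume that all columns of $G$ have squared norm at most $2d$. If $\Gamma$ is not good, the map has norm below $c_2d$ on a subspace of dimension at least $\eta k_0$. An extreme point of the intersection of this subspace with $[-1,1]^{k_0}$ has at least $\eta k_0$ coordinates equal to $\pm1$. Round its coordinates to adjacent points of $c_2\mathbb Z$, independently and without bias, as in \cite{Liv}. This changes its image by at most $Cc_2^2d^2k$ in mean square. Hence some grid point $v^\circ\in[-1,1]^{k_0}$ satisfies
$$
\|GD_\Gamma(v^\circ)G'\|_F\le Cc_2d\sqrt k,\qquad
t_{rd}(D_\Gamma(v^\circ))^2\ge\eta k_0-rd(m+1)^2\ge\eta k/2,
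$$
where $r$ comes from Proposition \ref{small} and we used $dm=o(p)$. By that proposition, such a point exists with probability at most $(3/c_2)^k(Cc_2/\sqrt\eta)^{(1-\eta)M}$. Since $(1-\eta)M\ge(1+\gamma/2)k$, this tends to zero for small $c_2$. The claim follows.

For fixed $D$ we have $E\|GDG'\|_F^2=d(d+1)\|D\|_F^2+d(\tr D)^2$ and $E\|GD\|_F^2=d\|D\|_F^2$. Under the prior, $\|D\|_F^2\le8ka^2$ and $E(\tr D)^2\le pa^2$. By Markov's inequality, with probability at least $1/2$ the pair $(\Lambda,G)$ has all of the following properties: $\nu_{\min}(\Lambda'\Lambda)\ge\tau$, $\nu_{\min}(GG')\ge p/4$, at least a fraction $1-\eta$ of the graphs are good, and the prior means satisfy
\begin{equation}\label{power}
E\|GDG'\|_F^2\le Cd^2ka^2,\qquad E\|GD\|_F^2\le Cdka^2.
\end{equation}
Fix such a pair.

\emph{Counting information.} Let $\Xi=GDG'+(p/\sqrt n)Z$, where $Z$ is an independent standard normal vector in the space of symmetric $d\times d$ matrices with the Frobenius norm. This space has dimension $M_+=d(d+1)/2$. Writing $\MI$ for mutual information, the chain rule gives
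\begin{equation}\label{chain}
\MI(\Gamma;Y)\le\MI(\Sigma;\Xi)-\MI(v;\Xi\mid\Gamma)+\MI(\Sigma;Y\mid\Xi).
\end{equation}
By the Gaussian capacity bound, (\ref{count}) and (\ref{power}),
$$
\MI(\Sigma;\Xi)\le\frac{M_+}2\log\Big(1+\frac{Cx^2H}{M}\Big)\le M_+\log x+\eta H
$$
once $H/M$ is large.

For a good $\Gamma$, express $v$ in the right singular basis of the map above. At least $(1-\eta)k_0$ coordinates can be estimated from $\Xi$ with mean squared error at most $p^2/(c_2^2d^2n)\le C\mu^2$. The others have prior variance $a^2/12$. The differential entropy of $v$ is $k_0\log a$, and the normal law maximizes entropy for a given variance. Averaging over $\Gamma$ yields
$$
\MI(v;\Xi\mid\Gamma)\ge(1-3\eta)k\log x-Ck .
$$
(This is trivial when $x=1$.)

For the last term of (\ref{chain}), let $\widetilde\Sigma$ be a conditionally independent copy of $\Sigma$ given $\Xi$, and put $\Delta=\Sigma-\widetilde\Sigma$. By convexity, the term is at most the mean Kullback--Leibler divergence between the laws of $Y$ under $\Sigma$ and $\widetilde\Sigma$. The two covariances of $y_i$ are within a factor of four of each other. So (\ref{omega}) gives
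$$
\MI(\Sigma;Y\mid\Xi)\le Cn\,E\big(\|P\Delta P\|_F^2+\tau^{-1}\|P\Delta\|_F^2+\tau^{-2}\|\Delta\|_F^2\big).
$$
Now $P\preceq(4/p)G'G$. Also $E\|G\Delta G'\|_F^2\le4M_+p^2/n$, because $(\widetilde\Sigma,\Xi)$ has the law of $(\Sigma,\Xi)$. With (\ref{power}) and Assumption \ref{a2}(iv), the bound becomes
$$
CM+\frac{Cnka^2d}{p\tau}\le CM+Ck\log p\;\frac{\Psi^2p}{d\tau}\le\eta H.
$$
Since $k=o(H)$ and $(M-k)\log x\le(1-\epsilon)H$, we conclude from (\ref{count}) that
$$
\MI(\Gamma;Y)\le\{M_+-(1-3\eta)k\}\log x+3\eta H\le(1-\epsilon/2)H
$$
for small $\eta$. By Fano's inequality, every estimator of $\Gamma$ errs with conditional probability at least $\epsilon/3$. So the entrywise error is at least $a/2$ with probability at least $\epsilon/6$.
\end{proof}

\section{Rate of Convergence}

\begin{prop}\label{up}
Under Assumptions \ref{a1} and \ref{a2}, for every $\epsilon>0$, the error $\mu\Psi^{1+\epsilon}$ is attainable in $\|\cdot\|_{\max}$ by an estimator with values in $\Theta_m$. Hence $\min\{m\mu\Psi^{1+\epsilon},1\}$ is attainable in $\|\cdot\|$.
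\end{prop}

The next two subsections give the proof. We may assume $\epsilon\le\gamma^2/4$, so that $\Psi^\epsilon\le p^{\gamma/4}$. Fix the failure probability $\alpha$ and a small $\eta\le\gamma/4$, depending only on $\epsilon$ and $\gamma$. The estimator runs for $J=\lceil2/(\gamma\eta)\rceil$ rounds. If a step is undefined, it returns $I$.

\subsection{Removing the factors}\label{sketch}

We first show that the data can imitate Gaussian measurements of a sample covariance of the $u_i$. Put $N=n-K$, $T=(F'F/N)^{1/2}$ and $\bar F=F(F'F)^{-1/2}$. The estimator uses only
$$
S=YY'/N=\widetilde\Lambda\widetilde\Lambda'+W,\qquad
\widetilde\Lambda=\Lambda T+U\bar F/\sqrt N,\qquad W=U(I-\bar F\bar F')U'/N .
$$
Here $NW$ is Wishart with $N$ degrees of freedom and scale $\Sigma$, independent of $(\Lambda,F,\widetilde\Lambda)$. Given $(\Lambda_0,F)$, the matrices $\widetilde\Lambda$ and $\Lambda T$ are Gaussian with the same mean. Their covariances are $T^2\otimes I+I\otimes\Sigma/N$ and $T^2\otimes I$. Since $\|T-I\|=o_P(1)$, the Kullback--Leibler divergence is $O_P(pK/N^2)=o_P(1)$. At a cost of $o(1)$ in total variation, we may therefore assume that
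$$
S=L+W,\qquad L=\Lambda T^2\Lambda'\ \text{ independent of }W.
$$
With probability tending to one, the nonzero eigenvalues of $L$ are at least $\tau/2$, and
\begin{equation}\label{wish}
\|W-\Sigma\|\le C\sqrt{p/n},\qquad\|W-\Sigma\|_{\max}\le C\sqrt{\log p/n}.
\end{equation}

For a symmetric $\Sigma_*$, let $\widehat P(\Sigma_*)$ be the spectral projection for the $d$ smallest eigenvalues of $S-\Sigma_*$. Draw a $d\times p$ matrix $A_0$ whose rows are a uniformly random orthonormal basis of the range of $\widehat P(0)$. Independently draw $R$, the square root of a $d\times d$ standard Wishart matrix with $p$ degrees of freedom. With probability tending to one, $\|R\|\le3\sqrt p$. Writing $\pol(B)=(BB')^{-1/2}B$, define
$$
G=R\pol(A_0P),\qquad\widehat G=R\pol(A_0\widehat P(\Sigma_*)).
$$
Only $\widehat G$ is observable. Since $\pol(OB)=O\pol(B)$ for orthogonal $O$, the rows of $\pol(A_0P)$ are, given $(L,W)$, a uniform orthonormal basis of the range of $P$. (If $A_0P$ is rank deficient, draw such a basis afresh.) That range is uniform and independent of $W$. Hence $G$ is standard Gaussian and independent of $W$.

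Put $X=W-\Sigma_*$ and $\widehat P=\widehat P(\Sigma_*)$, and suppose $\|X\|\le3$. By (\ref{wish}), this covers $\Sigma_*=0$ and every $\Sigma_*\in\Theta_m$. Weyl's inequality gives $\|\widehat P(L+X)\|\le\|X\|$, so $\|\widehat PL\|\le2\|X\|$. With $L^+$ the pseudoinverse,
$$
\|\widehat P-P\|=\|\widehat PLL^+\|\le4\|X\|/\tau,\qquad
\|\widehat PL\widehat P\|=\|\widehat PLL^+L\widehat P\|\le8\|X\|^2/\tau .
$$
In particular $A_0P$ and $A_0\widehat P$ are both within $o(1)$ of $A_0$. The map $\pol$ is Lipschitz in operator norm on $\{\|BB'-I\|\le1/2\}$, by the power series of the inverse square root. With $\zeta=p/\tau\le C$, we obtain
\begin{equation}\label{pert}
\|\widehat G-G\|_F\le C\zeta\sqrt{d/p},\qquad
\|\widehat G(S-\Sigma_*)\widehat G'-GXG'\|_F\le C\zeta\sqrt d\,\|X\|.
\end{equation}

A \emph{query} at $\Sigma_*\in\Theta_m$ has a nonrandom level $a$. It is \emph{valid} if $\|\Sigma_*-\Sigma\|_{\max}\le3a$, in which case $\|X\|\le b:=C\sqrt{p/n}+9ma$. Its answer is the pair
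$$
\widetilde G=\widehat G+\sigma_1Z,\qquad
\widetilde B=\widehat G(S-\Sigma_*)\widehat G'+\sigma_2\bar Z .
$$
Here $Z,\bar Z$ are fresh standard Gaussian matrices, $\sigma_1=\omega\zeta\sqrt{d/p}$ and $\sigma_2=\omega\zeta\sqrt d\,b$, for a constant $\omega$. The \emph{ideal} answer is
\begin{equation}\label{ideal}
\widetilde G=G+\sigma_1Z,\qquad\widetilde B=GXG'+\sigma_2\bar Z.
\end{equation}
The added noise hides the differences in (\ref{pert}). Given $(L,W,A_0,R)$ and the past, the two answers to a valid query are within $C/\omega$ in total variation, with $C$ free of $\omega$.

The estimator makes $2J$ queries and uses the data in no other way. Run it once with actual answers and once with ideal ones, coupling the answers maximally while the runs agree. For large $\omega$, the runs separate at a valid query with probability at most $\alpha/4+o(1)$. It thus suffices to show that, in the ideal run, all queries are valid and the output is accurate with probability at least $1-\alpha/4-o(1)$. From now on we use (\ref{ideal}), and constants may depend on $\omega$. Note that $\sigma_1\le C$ and $\sigma_2=\sigma_1\sqrt p\,b$.

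\subsection{Refining the estimate}

Split the rows of $G$ into a main block $G_0$ with $h=\lfloor(1-\eta)d\rfloor$ rows and $2J$ small blocks with $h_1=\lfloor\eta d/(2J)\rfloor$ rows each. Every round uses the main block and two small blocks of its own, which we call $G_1$ and $G_2$. Subscripts on $\widetilde G,\widetilde B,Z,\bar Z$ refer to these blocks. Put
$$
M_1=(1-4\eta)M,\qquad
\kappa=\frac16\exp\Big\{-\frac{(1+4\eta)H+6k}{M_1-k}\Big\}.
$$
For small $\eta$, (\ref{count}) and Assumption \ref{a2} give
\begin{equation}\label{kappa}
\kappa^{-1}\le C\Psi^{1+\epsilon},\qquad\frac m{\sqrt d}\Big(1+\frac\zeta\kappa\Big)\le Cp^{-\eta}.
\end{equation}
A round starts from $\Sigma_0\in\Theta_m$ and a nonrandom $a$ with $\|\Sigma_0-\Sigma\|_{\max}\le a$. It has two steps, each with a query of level $a$.

\emph{Step 1: search.} Let $\delta=\kappa p^{-\eta}a$. Round the matrices of $\Theta_m$ entrywise to $\delta\mathbb Z$, and let $\mathcal N\subset\Theta_m$ contain one matrix for each rounded value. Let $\Sigma^\circ\in\mathcal N$ represent $\Sigma$, so that $\|\Sigma^\circ-\Sigma\|_{\max}\le\delta$. Query at $\Sigma_0$, and let $\Sigma_1$ minimize
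$$
|\widetilde B_{00}-\widetilde G_0(V-\Sigma_0)\widetilde G_0'|_o
\quad\text{over }V\in\mathcal N\text{ with }\|V-\Sigma_0\|_{\max}\le2a .
$$

The candidates include $\Sigma^\circ$. They all lie in the nonrandom set $\mathcal N_a$ of members of $\mathcal N$ within entrywise distance $3a$ of $\Sigma$. There are at most $(ep/m)^{pm/2}$ supports, and for each at most $(9a/\delta)^k$ rounded values. So $|\mathcal N_a|\le e^H(25p^\eta/\kappa)^k$. The choice of $\kappa$ gives $|\mathcal N_a|(6\kappa)^{M_1}\le(150e^{-6})^k\to0$. The entries of $\widetilde G_0$ are i.i.d.\ $N(0,1+\sigma_1^2)$, and $(1-\eta)h^2/2\ge M_1$ for large $p$. By Proposition \ref{small}, with probability $1-o(1)$,
\begin{equation}\label{inj}
|\widetilde G_0(V-\Sigma^\circ)\widetilde G_0'|_o\ge\kappa h\,t_{rh}(V-\Sigma^\circ)\qquad\text{for all }V\in\mathcal N_a.
\end{equation}

With $X=W-\Sigma_0$, the residual at $\Sigma^\circ$ is
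$$
\widetilde G_0(W-\Sigma^\circ)\widetilde G_0'
-\sigma_1(Z_0XG_0'+G_0XZ_0')-\sigma_1^2Z_0XZ_0'+\sigma_2\bar Z_{00}.
$$
Given $W$, the first term has root mean square at most $Cd\|W-\Sigma^\circ\|_F$ in $|\cdot|_o$. Given $(G,X)$, the remaining terms have root mean square at most $Cd\sigma_2$, because the noise is fresh, $\|X\|\le b$ and $\|G\|\le3\sqrt p$. By Markov's inequality, outside an event of probability $\alpha/(4J)+o(1)$ the criterion at $\Sigma^\circ$ is at most $Cd(p/\sqrt n+\sqrt{pm}\,\delta+\sigma_2)$. The same bound holds at the minimizer. By the triangle inequality and (\ref{inj}),
$$
t_{rh}(\Sigma_1-\Sigma^\circ)\le C\kappa^{-1}(p/\sqrt n+\sigma_2)+Cd\,p^{-\eta}a.
$$
The first $rh$ singular values contribute at most $\sqrt{rh}\,\|\Sigma_1-\Sigma^\circ\|\le C\sqrt d\,ma$ to the Frobenius norm. Since $\sigma_2\le C(p/\sqrt n+\zeta\sqrt d\,ma)$, (\ref{kappa}) yields
\begin{equation}\label{frob}
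\|W-\Sigma_1\|_F+\sqrt d\,b+\sigma_2\le C\Big(\frac p{\kappa\sqrt n}+d\,p^{-\eta}a\Big).
\end{equation}

\emph{Step 2: bias correction.} Query at $\Sigma_1$, which is valid, and form
$$
\widehat W=\Sigma_1+h_1^{-2}\,\widetilde G_1'\widetilde B_{12}\widetilde G_2 .
$$
Now let $X=W-\Sigma_1$. No earlier step of the ideal run has used $G_1$ or $G_2$, so they are independent of $X$. With $x=G_1'\widetilde G_1e_j/h_1$ and $z=G_2'\widetilde G_2e_l/h_1$,
$$
\widehat W_{jl}-W_{jl}=(x-e_j)'Xz+e_j'X(z-e_l)+\sigma_2h_1^{-2}(\widetilde G_1e_j)'\bar Z_{12}(\widetilde G_2e_l).
$$
Each of the following bounds fails with probability $O(p^{-3})$. We have $|x_j-1|\le C\sqrt{\log p/d}$ and $\|\widetilde G_1e_j\|^2\le Cd$. Given the $j$th columns of $G_1$ and $\widetilde G_1$, the other coordinates of $x$ are independent centered normal variables with variance at most $C/d$. Hence $|(x-e_j)'v|\le C\|v\|\sqrt{\log p/d}$ for any $v$ independent of $(G_1,\widetilde G_1)$. The same statements hold for $z$, and Gaussian concentration gives $\|Xz\|\le C(\|X\|+\|X\|_F/\sqrt d)$. The last term of the display is at most $C\sigma_2\sqrt{\log p}/d$ in absolute value.

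A union bound over $(j,l)$, with (\ref{wish}) and (\ref{frob}), gives
\begin{align*}
\|\widehat W-\Sigma\|_{\max}
&\le C\sqrt{\frac{\log p}n}+\frac{C\sqrt{\log p}}d\big(\|X\|_F+\sqrt d\,b+\sigma_2\big)\\
&\le C\mu/\kappa+C\sqrt{\log p}\;p^{-\eta}a .
\end{align*}
The round returns a point of $\Theta_m$ nearest to $\widehat W$ in $\|\cdot\|_{\max}$, which at most doubles the error. For large $p$ the error is then at most
$$
\max\{C_*\mu/\kappa,\;p^{-\eta/2}a\},
$$
with $C_*$ free of $a$. We take this as the level of the next round.

Start from $\Sigma_0=I$ and $a=1$. All $J$ rounds succeed with probability at least $1-\alpha/4-o(1)$. Since $p^{-J\eta/2}\le1/n\le\mu$, the final error is at most $C\mu/\kappa\le C\mu\Psi^{1+\epsilon}$. This proves Proposition \ref{up}.\hfill$\square$

\subsection{Minimax rates}

\begin{cor}\label{c1}
Suppose Assumptions \ref{a1} and \ref{a2} hold.\\
(i) For every $\epsilon\in(0,1)$, in $\|\cdot\|_{\max}$, the error $\min\{\mu\Psi^{1-\epsilon},1/m\}$ is unavoidable and $\mu\Psi^{1+\epsilon}$ is attainable.\\
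(ii) If $d^2\ge cpm\log p$, then in $\|\cdot\|$ the following error is both unavoidable and attainable:
$$
\min\Big\{1,\ \frac p{p-K}\,m\sqrt{\frac{\log p}n}\Big\}.
$$
\end{cor}

\begin{proof}
The upper bounds are Proposition \ref{up}; in (ii), $\Psi=O(1)$. For the lower bound in (i), use Proposition \ref{low2} when $\Psi\ge\Psi_0$ and Proposition \ref{low1} otherwise. For (ii), use Proposition \ref{low1}.
\end{proof}

\begin{cor}\label{c2}
Fix $m\ge2$ and $\beta>1$, and let $n=p^{\beta+o(1)}$. Suppose Assumption \ref{a1} holds with $\tau\ge p^{\beta-1/2+c}$ for some $c>0$, which is automatic if $\beta<3/2$. Put
$$
\rho^*=m+2+\frac{2m}{\beta-1}.
$$
If $\liminf(p-K)^2/p>\rho^*$, an error tending to zero is attainable. If $\limsup(p-K)^2/p<\rho^*$, an error of constant size is unavoidable. Both statements hold in $\|\cdot\|$ and in $\|\cdot\|_{\max}$.
\end{cor}

\begin{proof}
If $d^2/p\to\rho\in(m+2,\infty)$, then $\mu=p^{-(\beta-1)/2+o(1)}$ and $\Psi=p^{m/(\rho-m-2)+o(1)}$. The exponents cancel at $\rho=\rho^*$, and both $\mu$ and $\Psi$ decrease in $d$.

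In the first case, $\Psi^2\le p^{\beta-1}$ for large $p$, so Assumption \ref{a2} holds for small $\gamma$. Also $\mu\Psi^{1+\epsilon}\to0$ for small $\epsilon$. Apply Proposition \ref{up}.

In the second case, choose $d\ge p-K$ with $d^2/p\to\rho$, where $\rho<\rho^*$ is close enough to $\rho^*$ that Assumption \ref{a2} still holds. Then $\Psi\to\infty$, and $\mu\Psi^{1-\epsilon}\to\infty$ for small $\epsilon$. Apply Proposition \ref{low2}, and note that $\|\cdot\|\ge\|\cdot\|_{\max}$.
\end{proof}

\section{Conclusion}

For Gaussian data with random loadings, under Assumptions \ref{a1} and \ref{a2}, the rate $m\sqrt{\log p/n}$ survives any fixed proportion $K/p<1$ of latent factors. Beyond that, the smallest valid threshold grows first by $p/(p-K)$ and then also by $\Psi$, whose exponent diverges at the parameter count $(p-K)^2=p(m+2)$. Recovering the idiosyncratic errors is not necessary for estimating their covariance.

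Three questions remain open here. The estimator is an exhaustive search, and I do not know how close to the boundary a polynomial-time method can get. When $m$ and $\Psi$ both diverge, the operator norm bounds differ by a factor of up to $m\Psi^{2\epsilon}$. Finally, when Assumption \ref{a2}(iv) fails, the directions spanned by the loadings may carry useful information, and the exponent may change.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2012)]{ANW}
Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.} \textbf{40}, 1171--1197.

\bibitem[Bekker and ten Berge(1997)]{BtB}
Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. \emph{Linear Algebra Appl.} \textbf{264}, 255--263.

\bibitem[Cai and Zhou(2012)]{CZ}
Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.} \textbf{40}, 2389--2420.

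\bibitem[Cand\`es et~al.(2011)]{CLMW}
Cand\`es, E. J., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? \emph{J. ACM} \textbf{58}, Article 11.

\bibitem[Dasarathy et~al.(2013)]{DSBN}
Dasarathy, G., Shah, P., Bhaskar, B. N. and Nowak, R. (2013). Sketching sparse matrices. arXiv:1303.6544.

\bibitem[Fan et~al.(2011)]{FLM11}
Fan, J., Liao, Y. and Mincheva, M. (2011). High-dimensional covariance matrix estimation in approximate factor models. \emph{Ann. Statist.} \textbf{39}, 3320--3356.

\bibitem[Fan et~al.(2013)]{POET}
Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} \textbf{75}, 603--680.

\bibitem[Gross(2011)]{Gross}
Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} \textbf{57}, 1548--1566.

\bibitem[Hsu et~al.(2011)]{HKZ}
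Hsu, D., Kakade, S. M. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory} \textbf{57}, 7221--7234.

\bibitem[Ledermann(1937)]{Led}
Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. \emph{Psychometrika} \textbf{2}, 85--93.

\bibitem[Liao(2016)]{Liao}
Liao, Y. (2016). A note on choosing the threshold for large covariance estimations in factor models. arXiv:1608.08318.

\bibitem[Livshyts(2021)]{Liv}
Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding. \emph{J. Anal. Math.} \textbf{145}, 257--306.

\bibitem[McKay and Wormald(1991)]{MW}
McKay, B. D. and Wormald, N. C. (1991). Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$. \emph{Combinatorica} \textbf{11}, 369--382.

\bibitem[Reeves and Gastpar(2013)]{RG}
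Reeves, G. and Gastpar, M. (2013). Approximate sparsity pattern recovery: information-theoretic lower bounds. \emph{IEEE Trans. Inform. Theory} \textbf{59}, 3451--3465.

\bibitem[Wang et~al.(2010)]{WWR}
Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. \emph{IEEE Trans. Inform. Theory} \textbf{56}, 2967--2979.

\bibitem[Zhang and Zhang(2014)]{ZZ}
Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} \textbf{76}, 217--242.

\end{thebibliography}

\end{document}
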